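# A SHORT DERIVATION OF THE BREAKDOWN POINT OF THE MINIMUM VOLUME ELLIPSOID ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Lopuhaä and Rousseeuw on the exact replacement breakdown points of the minimum volume ellipsoid estimates, for $n\ge p+1$ points in general position in $\mathbb R^p$. The lower bound comes from one compact set of affine maps. The upper bound comes from a contamination at which the estimates can be written down. For $S$ estimators with $r=b/\sup\rho\le(n-p)/(2n)$, the same approach yields the breakdown point $\lceil nr\rceil/n$ of the covariance part, and this value as a lower bound for the location part. The published equality for the location part is shown to fail in a univariate example. It is proved when $\rho'$ is positive between $0$ and the cutoff, and either $p\ge2$ or $nr$ is not an integer.

*Key words and phrases.* Breakdown point, minimum volume ellipsoid, $S$ estimator, simplex, reweighting.

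## 1. Introduction

The replacement breakdown point of Donoho and Huber (1983) records how many observations must be altered before an estimate can be driven out of every compact part of the parameter space. Rousseeuw (1985) showed that the minimum volume ellipsoid (MVE) estimator tolerates almost half of them in large samples, and Davies (1987) found the largest value that an affine equivariant covariance estimator can achieve. Lopuhaä and Rousseeuw (1991), henceforth LR, tuned the MVE estimator to reach this value and determined the exact breakdown points of both of its components. This result, their Theorem 3.1, is the main theorem that we reprove.

For the lower bound, LR estimate the center, the shortest axis and the longest axis of the ellipsoid separately. The same three estimates appear in the general treatment of Lopuhaä, Gares and Ruiz-Gazen (2023). For the upper bound, LR cite Davies's theorem for the covariance part. For the location part they pass to a flat ellipsoid inside a hyperplane, and infer from a long axis that its center is remote. That inference needs an argument, since an ellipsoid can be long without its center moving. Rousseeuw (2005) obtained a location upper bound by shearing, for equivariant estimators that can be shown to keep away from the boundary of the convex hull of the data.

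Section 2 proves the theorem in full from two elementary lemmas. If an ellipsoid is represented by an affine map that sends it onto the unit ball, then existence and all three estimates follow from a single compactness statement. If all outliers are put at one point just off a hyperplane through $p$ observations, then the MVE is the smallest ellipsoid around a thin simplex, and its center is the centroid. This one configuration gives both upper bounds for $p\ge2$. No eigenvalue inequalities, general upper bounds or flat ellipsoids are required.

The ingredients have a history. The representation of ellipsoids is standard in optimization [Boyd and Vandenberghe (2004), Section 8.4]. Compactness as a source of lower bounds is the idea behind $d$-fullness [Vandev (1993), Vandev and Neykov (1993)]. The lemma on simplices is classical, and is closely related to Grübel's (1988) characterization of the mean and covariance matrix. Contamination along a hyperplane is already used by LR. The simplification lies in moving the outliers slightly off the hyperplane, where the problem has an explicit solution, and in applying compactness to the affine maps.

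Section 3 turns to the companion result for $S$ estimators, Theorem 3.2 of LR. There the step from a long axis to a remote center can fail, and the stated upper bound for the location part is false without further assumptions. We prove the rest of that theorem as stated, give a counterexample to this bound, and prove a corrected version. Section 4 adds a brief proof of their result on reweighting.

## 2. Breakdown point of the MVE estimator

Throughout, $\mathbf X=\{x_1,\dots,x_n\}$ is a collection of $n\ge p+1$ points of $\mathbb R^p$ in *general position*, meaning that any $p+1$ of them are affinely independent. We write $\mathbf Y=\{y_1,\dots,y_n\}$ for a collection obtained by replacing $m$ points of $\mathbf X$ by arbitrary values, and call the other $n-m$ points *retained*.

The breakdown point $\varepsilon^*(t_n,\mathbf X)$ of a location estimator is the least $m/n$ for which $\|t_n(\mathbf Y)\|$ is unbounded over all such $\mathbf Y$. For a covariance estimator, $\varepsilon^*(C_n,\mathbf X)$ is the least $m/n$ for which the largest eigenvalue $\lambda_1$ of $C_n(\mathbf Y)$, or the reciprocal of its smallest eigenvalue $\lambda_p$, is unbounded. When a minimization problem below has several solutions, our results hold for every choice among them.

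MVE ESTIMATOR. Put
$$h=\left\lfloor\frac{n+p+1}{2}\right\rfloor,\qquad\text{so that}\qquad h-p=\left\lfloor\frac{n-p+1}{2}\right\rfloor .$$
The MVE estimates $(t_n,C_n)$ minimize $\det C$ over all $t\in\mathbb R^p$ and positive definite symmetric $C$ for which the ellipsoid $\{x:(x-t)^{\mathrm T}C^{-1}(x-t)\le c^2\}$ covers at least $h$ points of the collection. The constant $c>0$ only rescales $C_n$, so we take $c=1$. For $p=1$ the location estimate is the midpoint of a shortest interval covering $h$ points. As in LR, this definition is kept when the interval has length $0$.

For an affine map $f(x)=Ax+a$ of $\mathbb R^p$, write $\det f=|\det A|$. If $\det f>0$, then $E_f=\{x:\|f(x)\|\le1\}$ is the ellipsoid with
$$t=-A^{-1}a,\qquad C=(A^{\mathrm T}A)^{-1}.\tag{2.1}$$
Every pair $(t,C)$ arises in this way, and $\det C=(\det f)^{-2}$. Call a nonsingular $f$ *admissible* if $E_f$ covers at least $h$ points. The problem is then to maximize $\det f$ over the admissible maps.

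**LEMMA 2.1.** *For $\delta>0$, let $K_\delta$ be the set of affine maps $f$ with $\det f\ge\delta$ that send at least $p+1$ points of $\mathbf X$ into the closed unit ball. Then $K_\delta$ is compact, and $t$, $C$ and $C^{-1}$ are bounded on it.*

PROOF. Evaluation at $p+1$ affinely independent points is a linear isomorphism from the space of affine maps onto $(\mathbb R^p)^{p+1}$. The maps that send these points into the ball therefore form a compact set, and $K_\delta$ is a closed subset of a finite union of such sets. By (2.1), $t$, $C$ and $C^{-1}$ are continuous on $K_\delta$. □

**LEMMA 2.2.** *There is a constant $\kappa>0$, depending only on $p$, such that the least volume of an ellipsoid containing a nondegenerate simplex $S$ is $\kappa\operatorname{vol}(S)$. This minimum is attained, and every minimizing ellipsoid is centered at the centroid of $S$.*

PROOF. After an affine transformation, $S$ is regular with vertices $v_0,\dots,v_p$ on the unit sphere. The $v_j$ then have average $0$, and the $v_jv_j^{\mathrm T}$ have average $I/p$. If $E_f\supset S$, the inequality of the arithmetic and geometric means gives
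$$1\ \ge\ \frac1{p+1}\sum_{j=0}^p\|Av_j+a\|^2\ =\ \frac{\operatorname{trace}(A^{\mathrm T}A)}{p}+\|a\|^2\ \ge\ (\det f)^{2/p}+\|a\|^2 .$$
So $\det f\le1$, the unit ball is a minimizer, and every minimizer has $a=0$. □

**THEOREM 2.1** (LR, Theorem 3.1). *Let $\mathbf X$ consist of $n\ge p+1$ points in general position in $\mathbb R^p$. For $p\ge2$ the MVE estimates satisfy*
$$\varepsilon^*(t_n,\mathbf X)=\varepsilon^*(C_n,\mathbf X)=\lfloor(n-p+1)/2\rfloor/n .$$
*For $p=1$ they satisfy $\varepsilon^*(t_n,\mathbf X)=\lfloor(n+1)/2\rfloor/n$ and $\varepsilon^*(C_n,\mathbf X)=\lfloor n/2\rfloor/n$.*

PROOF. *Lower bound.* Let $m<h-p$, and fix $s>0$ with $s\|x_i\|\le1$ for all $i$. Since $2h\le n+p+1$, at least $h$ points are retained, so $x\mapsto sx$ is admissible for $\mathbf Y$. Every admissible ellipsoid covers at least $h-m\ge p+1$ retained points. The maximization may thus be restricted to $K_\delta$ with $\delta=s^p$, in which the admissible maps form a nonempty closed set. By Lemma 2.1, solutions exist and neither estimate breaks down.

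*Upper bound.* Let $m=h-p$, and replace $m$ points by copies of a point $y$ that lies on none of the hyperplanes spanned by $p$ points of $\mathbf X$. Since $h\le n$, at least $p$ points are retained, say $x_1,\dots,x_p$ among them. Let $v(y)>0$ be the least volume of a simplex spanned by $y$ and $p$ retained points. Suppose that $v(y)$ is smaller than the volume of every simplex spanned by $p+1$ points of $\mathbf X$.

An ellipsoid that covers $y$ and $p$ retained points is admissible, and every other admissible ellipsoid covers $p+1$ retained points. By Lemma 2.2 the minimum volume is therefore $\kappa v(y)$, and every solution has
$$t_n(\mathbf Y)=\frac{y+x_{i_1}+\dots+x_{i_p}}{p+1}\tag{2.2}$$
for some retained points $x_{i_1},\dots,x_{i_p}$.

Now let the distance from $y$ to the hyperplane through $x_1,\dots,x_p$ tend to $0$. Then $v(y)\to0$, so $\det C_n(\mathbf Y)\to0$ and $C_n$ breaks down. If $p\ge2$ this hyperplane is unbounded, so we can let $\|y\|\to\infty$ at the same time. By (2.2), $t_n$ breaks down too.

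*Location for $p=1$.* Here $h=\lfloor n/2\rfloor+1$. If $m\le n-h$, then $h$ points are retained, so a shortest interval is no longer than the range of $\mathbf X$. It contains a retained point because $m<h$, and hence its midpoint is bounded. If $m=n-h+1=\lfloor(n+1)/2\rfloor$ points are moved to $y>\max\mathbf X$, then a shortest interval ends at $y$ and begins at a data point. Its midpoint is at least $(y+\min\mathbf X)/2$, which is unbounded. □

## 3. Breakdown point of $S$ estimators

These estimators [Rousseeuw and Yohai (1984), Davies (1987)] replace the count of uncovered points by a smooth sum.

$S$ ESTIMATORS. The assumptions of LR on the function $\rho$ are as follows.

(R1) $\rho$ is an even function of class $C^2$ that vanishes at $0$.

(R2) For some $c>0$, $\rho$ increases strictly on $[0,c]$ and is constant on $[c,\infty)$.

Given $b>0$, the estimates minimize $\det C$ subject to
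$$\frac1n\sum_{i=1}^n\rho\big[\{(y_i-t)^{\mathrm T}C^{-1}(y_i-t)\}^{1/2}\big]\le b .$$
Put $r=b/\sup\rho$, $\beta=nr$ and $k=\lceil\beta\rceil$, and normalize so that $c=\sup\rho=1$. We again maximize $\det f$, where a nonsingular $f$ is now called admissible if
$$\sum_{i=1}^n\rho(\|f(y_i)\|)\le\beta.\tag{3.1}$$

**THEOREM 3.1.** *Let $\mathbf X$ consist of $n\ge p+1$ points in general position, let $\rho$ satisfy* (R1) *and* (R2)*, and let $0<r\le(n-p)/(2n)$. Then*
$$\varepsilon^*(C_n,\mathbf X)=\lceil nr\rceil/n\le\varepsilon^*(t_n,\mathbf X).$$

PROOF. From $2\beta\le n-p$ we get $\lfloor\beta\rfloor+k\le n-p$. An admissible ellipsoid misses at most $\lfloor\beta\rfloor$ points, so it covers at least $p+k-m$ retained points.

Let $m<k$. Fix $s>0$ so small that $\sum_i\rho(s\|x_i\|)\le\beta-(k-1)$. Then $x\mapsto sx$ is admissible for every $\mathbf Y$, and Lemma 2.1 gives existence and both lower bounds exactly as before.

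Let $m=k$, and replace $k$ points by copies of a point $y$ that lies on none of the hyperplanes spanned by $p$ points of $\mathbf X$. Since $k\ge\beta$, constraint (3.1) shows that for admissible $f$,
$$\|f(y)\|\ge1\quad\Longrightarrow\quad\beta=k\ \text{ and $f$ vanishes at the other $n-k$ points.}\tag{3.2}$$
This conclusion is impossible, because $\beta=k$ gives $n-k\ge k+p\ge2$ and $f$ is injective. Every admissible ellipsoid thus covers $y$ and $p$ retained points. Small multiples of the identity are admissible, so solutions exist by Lemma 2.1 applied to $y$ and the retained points. Their diameters $2\sqrt{\lambda_1}$ tend to infinity with $\|y\|$. □

Theorem 3.2 of LR also asserts that $\varepsilon^*(t_n,\mathbf X)=\lceil nr\rceil/n$ under these assumptions. This need not be so.

EXAMPLE. Take $p=1$, $n=3$ and $r=(n-p)/(2n)=1/3$, so that $\beta=1$. Let
$$\rho(u)=10|u|^3-15u^4+6|u|^5\quad\text{for }|u|\le1,$$
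and $\rho(u)=1$ elsewhere. On $[0,1]$ we have $\rho'(u)=30u^2(1-u)^2$, so (R1) and (R2) hold and $\rho(u)+\rho(1-u)=1$.

For $y_1<y_2<y_3$, this identity makes $x\mapsto(x-y_2)/(y_3-y_1)$ admissible. Any solution $f$ therefore has $|f(y_1)|+|f(y_3)|\ge|f(y_3)-f(y_1)|\ge1$. The first and third terms of (3.1) then sum to at least $1$, which forces $f(y_2)=0$. So on three distinct points *the $S$ estimate of location is the median*.

A single replacement produces only finitely many collections with a tie, so the values assigned to these do not affect boundedness. Hence $\varepsilon^*(t_n,\mathbf X)=2/3$, whereas $\lceil nr\rceil/n=1/3$.

The equality can be recovered under the following conditions. The one on $\rho'$ holds for the biweight.

**THEOREM 3.2.** *In addition to the assumptions of Theorem* 3.1*, suppose that $\rho'>0$ on $(0,c)$, and that either $p\ge2$ or $nr$ is not an integer. Then $\varepsilon^*(t_n,\mathbf X)=\lceil nr\rceil/n$.*

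PROOF. Choose a unit vector $e$ parallel to none of the hyperplanes spanned by $p$ points of $\mathbf X$, and replace $k$ points by $y=Le$. For large $L$, the last part of the preceding proof applies. Let $f_L$ be a solution, with center $t_L$, and suppose that $t_L$ stays bounded along a sequence $L\to\infty$.

Let $T_L$ be the linear map that fixes $e^\perp$ pointwise and sends $e$ to $e/L$. Then $g_L=f_L\circ T_L^{-1}$ is a solution for $T_L\mathbf Y$, with center $T_Lt_L$. The collections $T_L\mathbf Y$ converge to a collection $\{z_1,\dots,z_n\}$, which consists of $k$ copies of $e$ and the projections of the retained points on $e^\perp$. By the choice of $e$, any $p$ of these projections together with $e$ are affinely independent.

Each $g_L$ sends $e$ and $p$ of the points $T_Lx_i$ into the unit ball. Along a subsequence the indices $i$ are fixed, so these $p+1$ points have affinely independent limits and the $g_L$ are bounded. One fixed small multiple of the identity is admissible for all $T_L\mathbf Y$, so $\det g_L$ is bounded away from $0$. A further subsequence thus converges to a nonsingular map $g(x)=A(x-\tau)$ that is admissible for the $z_i$. Its center $\tau$ lies in $e^\perp$, because $e^{\mathrm T}T_Lt_L=e^{\mathrm T}t_L/L\to0$.

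In particular $g(e)\ne0$. Also $\|g(e)\|<1$, since otherwise the reasoning of (3.2) would make $\beta$ an integer and all the projections equal, and the latter requires $p=1$. Thus $\rho'(\|g(e)\|)>0$.

The function $R(z)=\rho(\|z\|)$ is continuously differentiable, with $\nabla R(0)=0$ and $\nabla R(z)=\rho'(\|z\|)z/\|z\|$ elsewhere. We have
$$\sum_{i=1}^n\nabla R(g_L(T_Ly_i))=0,$$
which is the usual estimating equation [Lopuhaä (1989)]. Indeed, if the sum were nonzero, adding a small constant vector to $g_L$ would make (3.1) strict, and a slight dilation would then increase the determinant. Pass to the limit and multiply by $e^{\mathrm T}A^{-1}$. The points $z_i\in e^\perp$ contribute nothing, and what remains is
$$k\,\rho'(\|g(e)\|)/\|g(e)\|=0 .$$
This contradiction shows that $\|t_L\|\to\infty$. □

REMARK 3.1. If $\rho'$ has a zero in $(0,c)$, or if $p=1$ and $nr$ is an integer, we prove only the lower bound of Theorem 3.1 for the location part. The example shows that equality can fail in the second case. We do not settle the first.

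## 4. Breakdown point after reweighting

Let $(t_{0,n},C_{0,n})$ be affine equivariant estimators, with $C_{0,n}$ positive definite. Write $d_1,\dots,d_n$ for the Mahalanobis distances of the data points with respect to them, and assume that for every collection at least $h$ of these are at most a fixed $c_0$. Let $w:[0,\infty)\to[0,\infty)$ be nonincreasing, with $w(c_0)>0$ and $w=0$ beyond some finite $c_1$. Denote by $t_{1,n}$ and $C_{1,n}$ the mean and covariance matrix of the distribution that gives the $i$th point mass $w(d_i)/\sum_jw(d_j)$.

The proof below follows the plan of LR, with the width of a simplex in place of their matrix decompositions. Its first paragraph proves the bound of Davies (1987) by the standard equivariance argument [see Davies and Gather (2005)].

**THEOREM 4.1** (LR, Theorem 5.1). *Under these assumptions, for $n\ge p+1$ points $\mathbf X$ in general position, both $\varepsilon^*(t_{1,n},\mathbf X)$ and $\varepsilon^*(C_{1,n},\mathbf X)$ are at least $\varepsilon_0=\min\{\varepsilon^*(t_{0,n},\mathbf X),\varepsilon^*(C_{0,n},\mathbf X)\}$.*

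PROOF. Let $T$ be an affine map of determinant $L$ that fixes $x_1,\dots,x_p$. Split the other points into two groups of size at most $h-p$, and form $\mathbf Y$ by applying $T$ to one group. Both $\mathbf Y$ and $T^{-1}\mathbf Y$ differ from $\mathbf X$ in at most $h-p$ points, and $\det C_{0,n}(\mathbf Y)=L^2\det C_{0,n}(T^{-1}\mathbf Y)$. Letting $L\to\infty$ gives $n\varepsilon_0\le h-p$.

Now let $m<n\varepsilon_0$. The initial estimates are bounded, so all points with positive mass lie in a ball that does not depend on $\mathbf Y$. This bounds $t_{1,n}$ and $\lambda_1(C_{1,n})$. At least $h-m\ge p+1$ retained points have $d_i\le c_0$, and hence mass at least $\alpha=w(c_0)/(nw(0))$. Let $\omega>0$ be the least width of a simplex spanned by $p+1$ points of $\mathbf X$. For any unit vector $u$, one of these retained points has $|u^{\mathrm T}(x_i-t_{1,n})|\ge\omega/2$. Therefore $\lambda_p(C_{1,n})\ge\alpha\omega^2/4$. □
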